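# Multi-Party DP-SGD with a Curator's Accuracy and Communication Polylogarithmic in the Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols for multi-party private training usually let every party add its own noise, which inflates the variance, or sample the noise jointly, which costs a secure computation for every model parameter. We show that both costs can be avoided, and that the parties need not even send the model. We consider $n$ semi-honest parties that hold disjoint sets of records and have oblivious transfer and a public random string.

For any noise multiplier $\sigma\ge1$, our protocol gives every party a model that is $\delta$-close in distribution to the one a trusted curator would train with DP-SGD. Against $n-1$ colluding parties it has, up to error $\delta$, the standard privacy guarantee of DP-SGD with noise multiplier $\sigma/(1+\eta)$, for any fixed $\eta>0$. Both guarantees hold for all datasets and losses.

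If the $N$ records are split evenly at random, $T$ iterations at sampling rate $\gamma$ use $\widetilde O(T+T\gamma N/\sigma^2)$ bits in expectation. The hidden factor is polynomial in $n$ and polylogarithmic in the model size and the other parameters. For full-batch training with Gaussian privacy parameter $\mu$, the cost is $\widetilde O(T+\mu^2N)$. We prove that $\Omega(\mu^2N)$ bits are necessary when the privacy noise exceeds the sampling error but not the signal. Local computation takes polynomially many real-arithmetic operations in the problem size and $1/\delta$.

**Keywords:** Differential Privacy, Secure Multi-Party Computation, DP-SGD, Communication Complexity, Side Information

## 1 Introduction

Suppose that a few institutions want to train one model on all their records. A curator trusted by all of them would run DP-SGD [1]. At each of $T$ iterations, it would sum clipped gradients and add a Gaussian vector with one entry for each of the $b$ model parameters. Without a curator, the parties have to produce this noisy sum by a protocol.

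One option is to generate the noise inside a secure multi-party computation (MPC) [18]. This preserves accuracy, but calls for $bT$ secure samples. Das et al. [8] instead let each party sample noise locally, and obtain large savings in communication. If $n-1$ parties may collude, however, their total variance is $n$ times the curator's. The rest of their protocol still communicates at least $b$ numbers per iteration.

It is therefore natural to ask how much communication the curator's accuracy really requires. Since every party must end up with the model, $b$ bits may look unavoidable. But each party already knows much about the noisy sum: its own gradients predict the signal, and public randomness can fix almost all of the noise.

In this paper, we show that the parties need to pay only for the *disagreement* between their gradients, measured in units of the noise. For full-batch training on identically distributed records, this determines the communication cost up to logarithmic factors, for fixed $n$ and in the parameter range of Corollary 5.2.

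### 1.1 Our Contributions

All our protocols are in the model of Section 2.3, for $\sigma\ge1$ and a fixed $\eta>0$.

- *Gaussian aggregation with almost no dependence on the dimension* (Theorem 4.1). Parties holding $g_1,\dots,g_n\in\mathbb R^b$ all obtain, up to statistical error $\delta$, the same sample of $\mathcal N(\sum_i g_i,\sigma^2I_b)$. They exchange $\widetilde O(1+\max_{i,j}\|g_i-g_j\|^2/\sigma^2)$ bits in expectation. The Gaussian privacy parameter of any coalition's view is at most $1+\eta$ times that of the sample itself.
- *Training with the curator's accuracy* (Theorem 4.2). We reproduce a whole run of DP-SGD, including amplification by sampling. Accuracy and privacy need no assumption on the data. For a random split, the expected communication is $\widetilde O(T+T\gamma N/\sigma^2)$ bits, which can be far below the size of the model.
- *A matching lower bound* (Theorem 5.1). Estimating a sum of i.i.d. records with privacy parameter $\mu$, within twice the curator's squared error, needs $\Omega(\mu^2N)$ bits when $\mu^2N\ll b\ll\mu^2N^2$.

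The results are asymptotic. The hidden factors are large, and we do not claim a practical speedup. Unlike [8], we reveal the intermediate models, which the usual accountant already pays for, and we do not analyze finite-precision local arithmetic.

### 1.2 Our Techniques

We write the noisy sum as an average of many much noisier samples, each centred at a single party's rescaled gradient. At this noise level, the parties' distributions are almost identical. Three difficulties remain.

First, all parties must learn a $b$-dimensional sample from a short message. We build a public codebook in which each party can list polynomially many candidates, such that a sample from one party's list almost always appears in everyone's list. A short hash then identifies it. The codebook merges blocks of coordinates along a binary tree and thins the candidates at each merge. Thinning leaks information, since the survival of a candidate depends on its likelihood. We arrange for this leakage to be exactly a log-likelihood plus Gaussian noise. Each level then multiplies the leading-order variance of the privacy loss by only $1+O(\eta/\log b)$.

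Second, revealing whose sample was used would lose the same factor $n$ as local noise. We hide this with a secret cyclic shift of the parties. The hash is drawn bit by bit in a small MPC, so a party cannot recognize its own sample. The shift uses each party equally often, which makes the average exactly Gaussian.

Third, the guarantee must work with existing accountants. We embed the coalition's likelihood ratios in a Brownian motion. This shows that, for any two adjacent inputs, its view is close to a post-processing of one Gaussian observation.

### 1.3 Related Work

Local noise [8, 16] and joint noise generation [18] both use $\Omega(b)$ bits per iteration. Chen et al. [6] combine sketching with secure aggregation. For $N$ clients with one record each, they need $\widetilde O(\min\{N^2\varepsilon^2,b\})$ bits per client for one $\varepsilon$-private release. Over a full-batch run this is of order $\min\{\mu^2N^2,bT\}$, and its noise is still generated locally. We replace $N^2$ by $N$ in the setting where each party holds many records and can use them to decode.

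Compression of private mechanisms through shared randomness is studied in [13, 21]. The Poisson private representation [21] pays about the divergence from a *public* reference distribution, and its encoding time is exponential in that divergence. Kalinin and Pagh [17] use public dithering to reduce the secret randomness of the Gaussian mechanism.

Decoding with side information goes back to Wyner and Ziv [24]. It is used for sampling by Braverman and Rao [4] and for mean estimation by Mayekar et al. [22], in both cases without privacy.

Our codebook draws on correlated sampling [15], noise-resistant rounding [19] and divide-and-conquer particle methods [20]. Secure sampling from a sum of private distributions appears in [7], and hiding the source of a sample is the idea behind amplification by shuffling [12]. The lower bound combines fingerprinting [5, 11] with an information bound of the kind used in [3].

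### 1.4 Organization

Section 2 gives the definitions. Section 3 constructs and analyzes the codebook. Section 4 presents the protocols, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for moments, and $\varphi$ for the standard normal density. Logarithms are natural. Two distributions are *$\delta$-close* if their total variation distance is at most $\delta$. Parties are indexed by $\mathbb Z_n$.

### 2.2 Differential Privacy

Two datasets are *adjacent* if one is obtained from the other by replacing a record with a null record, whose gradient is always zero. We state privacy as a comparison between pairs of distributions, in the spirit of Gaussian differential privacy [9].

**Definition 2.1.** We write $(P,P')\preceq_\delta(Q,Q')$ if there is a randomized map $\Phi$ such that $P$ is $\delta$-close to $\Phi(Q)$ and $P'$ is $\delta$-close to $\Phi(Q')$. Let $\mathsf G_\mu=(\mathcal N(0,1),\mathcal N(\mu,1))$.

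If $(Q,Q')$ satisfies the inequalities of $(\varepsilon,\delta_0)$-DP, then such a pair $(P,P')$ satisfies those of $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-DP. Two Gaussians with identity covariance and means at distance at most $\mu$ form a pair that is $\preceq_0\mathsf G_\mu$. In particular, $\mathsf G_\mu\otimes\mathsf G_{\mu'}\preceq_0\mathsf G_{\sqrt{\mu^2+\mu'^2}}$.

*Composition.* Suppose the first stage of an experiment is $\preceq_{\delta_1}\mathsf A$. Suppose that the second stage is $\preceq_{\delta_2}\mathsf B$ given any first-stage outcome outside a set of probability at most $\delta_0$ under both inputs. Applying the two maps in turn shows that the whole experiment is $\preceq_{\delta_0+\delta_1+\delta_2}\mathsf A\otimes\mathsf B$.

#### 2.2.1 The Curator's Algorithm

We normalize the clipping threshold to $1$. At iteration $t\le T$, the curator includes each of the $N$ records independently with probability $\gamma$. It computes

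$$Y_t=(\text{sum of the included clipped gradients at }\theta_t)+\mathcal N(0,\sigma^2I_b)$$

and sets $\theta_{t+1}=\theta_t-\zeta Y_t$, for a step size $\zeta>0$. Standard accountants, including that of [1], bound the privacy of the pair

$$\mathsf S(\gamma,\sigma,T)=\Big(\mathcal N(0,1),\ (1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(1/\sigma,1)\Big)^{\otimes T}.$$

For $\gamma=1$ this pair is equivalent to $\mathsf G_\mu$ with $\mu=\sqrt T/\sigma$.

### 2.3 Cryptographic Primitives and Threat Model

The parties have private channels, ideal bit oblivious transfer (OT), and a public random string that is independent of their inputs. A static, semi-honest, computationally unbounded adversary corrupts at most $n-1$ of them. Its *view* consists of the public string and the corrupt parties' inputs, coins and received messages.

Communication is the number of bits sent plus the number of OT calls. The public string is not charged. Local computation is counted in operations on reals, including rounding, elementary functions, and drawing uniform or Gaussian variables.

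We use the GMW protocol [14]. In this model, it evaluates a Boolean circuit with $s$ gates and inputs using $O(n^2s)$ communication. The view of any coalition can be simulated perfectly from its inputs and the output.

We also use the following hash. For an integer vector $k$, let $U(k)=(u_0+\langle u,k\rangle)\bmod1$, where $u_0$ and the entries of $u$ are independent and uniform in $[0,1)$. The values $U(k)$ are uniform and pairwise independent.

## 3 Gaussian Sampling from a Public Codebook

Fix $\eta\in(0,1]$. Constants in $O(\cdot)$ may depend on $\eta$. Let $n\ge2$, $\sigma\ge1$ and $\delta\in(0,1/2)$, and let $M\ge1$ be a public bound on the norms of the inputs. By padding, assume $b=2^h$ with $h\ge1$. Set

$$\kappa=\frac{\eta}{1000},\qquad \lambda=\Big\lceil C_\eta\log\frac{nbM\sigma}{\delta}\Big\rceil,\qquad w=\sqrt{\lambda/\kappa},\qquad R=\sqrt{2\lambda},\qquad A=e^{wR+2\lambda}.$$

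Call a quantity *tiny* if it is at most $(nbM\sigma\lambda)^{O(1)}e^{-\lambda}$, with an exponent that does not depend on $C_\eta$. We take $C_\eta$ large enough that $\lambda\ge\max\{h+1,2500\}$ and that every tiny quantity below is smaller than $\delta$ and than the inverse polynomials with which it is compared.

### 3.1 An Augmented Gaussian Distribution

Place the $b$ coordinates at the leaves of a complete binary tree, and let $|v|$ be the number of leaves under a node $v$. A *word at $v$* assigns a real number to every node of the subtree at $v$. At an internal node with children $l,r$, a word is thus a triple $(\omega_l,\omega_r,\tau)$.

For a *centre* $x\in\mathbb R^b$, we define a probability density $q^x_v$ on words and an *offset* $\xi_v$ at each node. At a leaf $j$ with value $y_j$, let

$$\xi_j=y_j-x_j,\qquad q_j^x(y_j)=\varphi(\xi_j).$$

At an internal node, let

$$\xi_v=\frac{\tau-\log\big(q^x_l(\omega_l)\,q^x_r(\omega_r)\big)}{w},\qquad q_v^x(\omega_l,\omega_r,\tau)=q^x_l(\omega_l)\,q^x_r(\omega_r)\,\frac{\varphi(\xi_v)}{w}.$$

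We drop the subscript at the root. Under $q^x$, all offsets are independent standard normal variables. In particular, the vector $y(\omega)$ of leaf values has law $\mathcal N(x,I_b)$.

### 3.2 The Codebook

The codebook $\mathcal C$ has a countable set of *codewords* at each node. Each codeword has a weight $m$ and a name, which is an integer vector. The construction does not depend on any centre, and different nodes use independent randomness.

- At a leaf, draw a uniform $U\in[0,1)$. For each $k\in\mathbb Z$, the number $(k+U)/A$ is a codeword with name $k$ and weight $1/A$.
- At an internal node, draw a hash as in Section 2.3. For every pair of child codewords $\omega_l,\omega_r$, let $U$ be the hash of their concatenated names. For each integer $k\ge0$, define $\tau$ by
$$A\,m(\omega_l)\,m(\omega_r)\,e^\tau=k+U.$$
Then $(\omega_l,\omega_r,\tau)$ is a codeword of weight $e^{-\tau}/A$. Its name consists of the two child names and $k$.

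Distinct names give distinct words. The *mass* of a codeword for the centre $x$ is $\nu^x(\omega)=m(\omega)q_v^x(\omega)$. Substituting the definitions gives

$$\nu^x=\frac{\varphi(\xi_j)}{A}\ \text{ at a leaf},\qquad \nu^x=\frac{\varphi(\xi_v)e^{-w\xi_v}}{wA}\ \text{ at an internal node}.\tag{1}$$

The *list* $\mathcal L_v(x,R')$ consists of the codewords at $v$ whose offsets for $x$ all lie in $[-R',R']$.

**Lemma 3.1.** *There is a randomized map $\Phi$ from words to codebooks such that the following hold for every $x$.*

1. *Except with tiny probability, $\mathcal L(x,R+1)$ has size $e^{O(\lambda)}$ and can be computed in $e^{O(\lambda)}$ operations.*
2. *Draw $\mathcal C$, and then draw $\omega\in\mathcal L(x,R)$ with probability proportional to its mass. The pair $(\mathcal C,\omega)$ is within tiny distance of $(\Phi(\omega),\omega)$ with $\omega\sim q^x$.*

*Proof.* For $F\ge0$ we have $\mathbb E\sum_{k\ge0}F(k+U)=\int_0^\infty F$, and likewise over $\mathbb Z$. We change variables from $k+U$ to $\tau$ and use the independence of the two subtrees. By induction,

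$$\mathbb E\sum_{\text{codewords }\omega\text{ at }v}m(\omega)F(\omega)=\int F(\omega)\,d\omega .\tag{2}$$

Hence every list has expected total mass at most $1$.

For part 1, equation (1) shows that each member of $\mathcal L_v(x,R+1)$ has mass at least $\varphi(R+1)e^{-w(R+1)}/(wA)=e^{-O(\lambda)}$. By Markov's inequality, all these lists have size $e^{O(\lambda)}$ except with tiny probability. We compute them from the leaves upward. For each pair from the two child lists, the admissible $k$ form an explicit interval, because $k+U=A\nu^x(\omega_l)\nu^x(\omega_r)e^{w\xi_v}$.

For part 2, let $Z_v$ be the total mass of $\mathcal L_v(x,R)$. Let $p=\Pr[|\mathcal N(0,1)|\le R]\ge1-2e^{-\lambda}$, and condition on the codebooks of the two children.

A pair from the child lists contributes $X=\sum_kF(k+U)$ to $Z_v$. By (1), the function $F$ is unimodal and at most $e^{wR}/A=e^{-2\lambda}$. Such a sum differs from the integral of $F$ by at most the total variation of $F$, so $|X-\mathbb EX|\le2e^{-2\lambda}$. Since $X\ge0$, it follows that $\operatorname{Var}X\le4e^{-2\lambda}\mathbb EX$.

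The contributions are pairwise independent, and their means add up to $pZ_lZ_r$. Therefore $\mathbb E|Z_v-pZ_lZ_r|\le2e^{-\lambda}$. Using $|Z_lZ_r-1|\le Z_l|Z_r-1|+|Z_l-1|$ and independence, we obtain

$$\mathbb E|Z_v-1|\le4e^{-\lambda}+\mathbb E|Z_l-1|+\mathbb E|Z_r-1|.$$

At a leaf, the same argument gives the bound $4e^{-\lambda}$. So $\mathbb E|Z-1|\le8be^{-\lambda}$ at the root.

Now consider the measure on pairs $(\mathcal C,\omega)$ that draws $\mathcal C$ and gives each root codeword its weight $m(\omega)$. By (2), its $\omega$-marginal is Lebesgue measure. Let $\Phi(\omega)$ be the conditional law of $\mathcal C$ given $\omega$, which does not depend on $x$.

Multiplying this measure by $q^x(\omega)$ gives the law of $(\Phi(\omega),\omega)$ with $\omega\sim q^x$. Restricting it to $\mathcal L(x,R)$ removes mass at most $4be^{-\lambda}$. Dividing by $Z$ then changes it by at most $\mathbb E|Z-1|$ in $L^1$, and yields the sampling procedure in the statement. ∎

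### 3.3 Privacy Guarantee

By Lemma 3.1, the codebook and the sampled codeword reveal essentially one sample of $q^x$. We bound what such samples reveal in three steps. Lemma 3.2 treats one word, Lemma 3.3 treats $n$ words under a secret shift, and Lemma 3.4 combines many such groups.

Call $a\in\mathbb R^b$ *flat* if $\max_j|a_j|\le\sqrt{2\lambda/b}\,\|a\|$.

**Lemma 3.2.** *Let $a=x'-x$ be flat with $\|a\|\le\lambda^{-3}$, and let $\Lambda=\log(q^x/q^{x'})$. There is a function $L$ of the word that, under $q^x$, has mean zero and second moment at most $e^\kappa\|a\|^2$. Except with tiny probability under $q^x$,*

$$|\Lambda|\le\lambda^2\|a\|,\qquad|\Lambda-L|\le\lambda^4\|a\|^2,$$

*and at every node the offsets for $x$ and $x'$ differ by at most $1$.*

*Proof.* All offsets $\xi$ in this proof refer to $x$. Let $\Lambda_v=\log(q_v^x/q_v^{x'})$. At an internal node put $S_v=\Lambda_l+\Lambda_r$ and $f_v=1+\xi_v/w$. The offset for $x'$ is $\xi_j-a_j$ at a leaf and $\xi_v+S_v/w$ at an internal node. Hence

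$$\Lambda_j=-a_j\xi_j+\frac{a_j^2}{2},\qquad\Lambda_v=f_vS_v+\frac{S_v^2}{2w^2}.$$

For $z$ in the subtree at $v$, let $\Pi_{z,v}$ be the product of $f$ over the proper ancestors of $z$ up to and including $v$. Thus $\Pi_{v,v}=1$. Unrolling the recursion, with all sums over the subtree at $v$, gives

$$\Lambda_v=L_v+\sum_{j\text{ leaf}}\frac{a_j^2}{2}\Pi_{j,v}+\sum_{z\text{ internal}}\frac{S_z^2}{2w^2}\Pi_{z,v},\qquad L_v=-\sum_{j\text{ leaf}}a_j\xi_j\Pi_{j,v}.\tag{3}$$

Let $L$ be $L_v$ at the root. It has mean zero, and $\mathbb EL^2=(1+w^{-2})^h\|a\|^2\le e^\kappa\|a\|^2$.

*The products.* Fix $v$, and let $V_k=2^{-k}\sum_z\Pi_{z,v}^2$, where $z$ ranges over the nodes $k$ levels below $v$. With $c=1+w^{-2}$,

$$V_{k+1}-cV_k=2^{-k}\sum_z\Pi_{z,v}^2(f_z^2-c).$$

The summands are martingale differences. For such variables and $p\ge2$, we have $\|\sum X_i\|_{L^p}^2\le(p-1)\sum\|X_i\|_{L^p}^2$ [23]. Also $\|f_z^2\|_{L^\lambda}\le(1+\sqrt{2\lambda}/w)^2\le1.21$. Therefore

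$$\|V_{k+1}-cV_k\|_{L^\lambda}\le2.42\sqrt\lambda\,(1.21/\sqrt2)^k .$$

Summing gives $\|V_k\|_{L^\lambda}\le c^h(1+17\sqrt\lambda)\le18\sqrt\lambda\le\lambda/e$. By Markov's inequality, $V_k\le\lambda$ for all $v$ and $k$, except with tiny probability.

*The linear term.* Put $s_v=\|a\|\sqrt{|v|/b}$. Given the internal offsets, $L_v$ is a centred Gaussian. On the event above, flatness bounds its variance by $2\lambda^2s_v^2$. So $|L_v|\le2\lambda^{3/2}s_v$ for all $v$, except with tiny probability.

*The remainder.* On these events, we show by induction from the leaves that $|\Lambda_v|\le3\lambda^{3/2}s_v$. If this holds strictly below $v$, then $S_z^2\le18\lambda^3s_z^2$ for every internal $z$ in the subtree at $v$. In both sums of (3), the coefficient of $\Pi_{z,v}$ is then at most $\lambda^2s_z^2$.

By Cauchy–Schwarz, level $k$ contributes at most $\lambda^2s_v^2\sqrt{V_k}$ in absolute value. Thus

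$$|\Lambda_v-L_v|\le(h+1)\lambda^{5/2}s_v^2\le\lambda^4s_v^2\le\lambda s_v .$$

This closes the induction and proves both inequalities of the lemma. Finally, the offsets differ by $|a_j|$ or $|S_v|/w$, and both are at most $1$. ∎

From now on, let

$$d=\frac{\kappa}{10\,n^{3/2}\lambda^4}.$$

For centres $x_1,\dots,x_n$, define the *shifted mixture*

$$P=\frac1n\sum_{c\in\mathbb Z_n}P_c,\qquad P_c=\bigotimes_{k\in\mathbb Z_n}q^{x_{k+c}}.$$

The factor $1/\sqrt n$ in the next lemma is what removes the overhead of local noise.

**Lemma 3.3.** *Let $P'$ be the shifted mixture with $x_i$ replaced by $x_i'$. Suppose that all differences among $x_1,\dots,x_n,x_i'$ are flat and have norm at most $d$, and that $\|x_i'-x_i\|\le\alpha\le d$. Then there is an event $E$, whose complement has tiny probability under both $P$ and $P'$, such that $r=P'/P$ satisfies*

$$|r-1|\le2\lambda^2\alpha\ \text{ on }E,\qquad\|(r-1)\mathbf 1_E\|_{L^2(P)}\le(1+2\kappa)\frac{\alpha}{\sqrt n}.$$

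*Proof.* Let $\Lambda$ and $L$ be given by Lemma 3.2 for the pair $(x_i,x_i')$. Let $E$ be the event that each of the $n$ words $\omega_k$ satisfies

$$|\Lambda|\le\lambda^2\alpha,\qquad|\Lambda-L|\le\lambda^4\alpha^2,\qquad|\log(q^{x_i}/q^{x_j})|\le\lambda^2d\ \text{ for all }j.$$

A word drawn from $q^{x_i}$ violates these conditions with tiny probability. For any other of the centres $x$, Lemma 3.2 applied under $q^x$ gives $q^x(F)\le e^{\lambda^2d}q^{x_i}(F)+\text{tiny}$ for every event $F$. So the complement of $E$ has tiny probability under $P$ and $P'$.

Let $Q=(q^{x_i})^{\otimes n}$ and $\pi_c=P_c/(nP)$, so that $\sum_c\pi_c=1$. On $E$ we have $|\log(P_c/Q)|\le n\lambda^2d$, and therefore $|n\pi_c-1|\le4n\lambda^2d$. In $P_c$, the centre $x_i$ occurs only at position $i-c$. Hence

$$r-1=\sum_c\pi_c\big(e^{-\Lambda(\omega_{i-c})}-1\big).$$

On $E$ we have $|e^{-\Lambda}-1|\le2\lambda^2\alpha$, which proves the first claim. We also have $|e^{-\Lambda}-1+L|\le2\lambda^4\alpha^2$ there, so

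$$\Big|r-1+\frac1n\sum_kL(\omega_k)\Big|\le8n\lambda^4d\alpha+2\lambda^4\alpha^2\le\frac{\kappa\alpha}{\sqrt n}.$$

Under $Q$, the variables $L(\omega_k)$ are independent and centred. Since $P\le e^{\kappa/10}Q$ on $E$, the norm in question is at most $e^{\kappa/20}(e^{\kappa/2}+\kappa)\alpha/\sqrt n\le(1+2\kappa)\alpha/\sqrt n$. ∎

**Lemma 3.4.** *Let $P,P'$ be distributions whose ratio $r=P'/P$ satisfies $|r-1|\le\beta\le\kappa$ and $\mathbb E_P(r-1)^2\le\chi^2$. Then for every integer $K\ge1$,*

$$(P,P')^{\otimes K}\preceq_{e^{-\lambda}}\mathsf G_\mu,\qquad\text{where }\mu^2=(1+5\kappa)K\chi^2+2\beta^2\lambda/\kappa .$$

*Proof.* Let $W$ be a Brownian motion with drift $0$ under $\mathbb P_0$ and drift $1$ under $\mathbb P_1$. The likelihood ratio at time $s$ is $X_s=e^{W_s-s/2}$.

We use Skorokhod's embedding [10]. The law of $r$ under $P$ is a mixture of mean-one laws, each supported on at most two points of $[1-\beta,1+\beta]$. Draw one of these independently of $W$, and let $\tau$ be the first time that $X$ reaches its support. Output a sample of $P$ conditioned on $r=X_\tau$.

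Under $\mathbb P_0$, the output has law $P$. The stopped martingale is bounded, so up to time $\tau$ the measure $\mathbb P_1$ has density $X_\tau$. Under $\mathbb P_1$, the output therefore has law $rP=P'$.

Under $\mathbb P_0$, the process $(X_s-1)^2-\int_0^sX_u^2\,du$ is a martingale. Put $m=\beta^2/(1-\beta)^2$. Optional stopping gives

$$\mathbb E_0\tau\le\frac{\chi^2}{(1-\beta)^2},\qquad\mathbb E_0[(\tau-s)_+\mid\mathcal F_s]\le m\,\mathbf 1_{\tau>s}.$$

Write $\tau^k=k!\int_{0<s_1<\dots<s_k}\mathbf 1_{s_k<\tau}$ and integrate out $s_k,\dots,s_2$ in turn. This yields $\mathbb E_0\tau^k\le k!\,m^{k-1}\mathbb E_0\tau$. The moments under $\mathbb P_1$ are at most $1+\beta$ times as large. So under either measure,

$$\mathbb E\,e^{\kappa\tau/m}\le1+\frac{\kappa}{m}\cdot\frac{1+\beta}{1-\kappa}\,\mathbb E_0\tau\le\exp\Big(\frac\kappa m(1+5\kappa)\chi^2\Big).$$

Repeat the procedure $K$ times on successive increments of $W$. By Markov's inequality, the total time exceeds $(1+5\kappa)K\chi^2+m\lambda/\kappa\le\mu^2$ with probability at most $e^{-\lambda}$.

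It remains to generate $W$ on $[0,\mu^2]$ from an observation $Z$ of $\mathsf G_\mu$. Set $W_{\mu^2}=\mu Z$ and interpolate with a Brownian bridge. ∎

## 4 Secure and Private Training

### 4.1 Gaussian Aggregation with Multiple Parties

The public string specifies the following independent objects.

- An orthogonal matrix $H$, equal to the normalized Hadamard matrix times a diagonal matrix of random signs [2]. For fixed $a$, Hoeffding's inequality shows that $Ha$ is flat except with probability $2be^{-\lambda}$.
- A $4\lambda\times b$ matrix $\Gamma$ with independent $\mathcal N(0,1/(4\lambda))$ entries. For fixed $a$, the chi-squared tail bound gives $\|a\|/2\le\|\Gamma a\|\le2\|a\|$ except with probability $2e^{-\lambda}$.
- A supply of codebooks, each with its own *tag* function. The tag of a root codeword is the first $\ell$ binary digits of a fresh hash of its name. By Lemma 3.1, some $\ell=O(\lambda)$ makes tags distinct on the union of $n$ lists, except with tiny probability.

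**Protocol 1.** Party $i$ holds $g_i\in\mathbb R^b$ with $\|g_i\|\le M$.

1. *Estimate the disagreement.* Party $i$ computes $\Gamma g_i+\mathcal N(0,(\sigma/\kappa)^2I)$, rounds each entry to the nearest integer in $[-e^\lambda,e^\lambda]$, and sends the result $z_i$ to everyone. All parties set
$$\widehat\Delta=\min\Big\{2\max_{i,j}\|z_i-z_j\|+\frac{21\sqrt\lambda\,\sigma}{\kappa},\ 2M+\sigma\Big\},\qquad K=\Big\lceil\frac{n\widehat\Delta^2}{\sigma^2d^2}\Big\rceil,\qquad\alpha=\frac{\sqrt n}{\sigma\sqrt K}.$$
Party $i$ takes $x_i=\alpha Hg_i$ as its centre.
2. *Sample words.* Repeat the following $K$ times. Each party draws a secret uniform $c_i\in\mathbb Z_n$. Write $c=\sum_ic_i$. For each $k\in\mathbb Z_n$, with a fresh codebook:
   - (a) Party $i$ computes $\mathcal L(x_i,R+1)$. It also computes the distribution of the tag of a word drawn from $\mathcal L(x_i,R)$ in proportion to mass.
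   - (b) The parties generate a public tag one bit at a time. Party $i$ computes, to $2\lambda$ binary digits, its conditional probability $p_i$ that the next bit is $1$ given the bits so far. It inputs $p_i$, $c_i$ and $2\lambda$ fresh random bits to GMW. The circuit uses the XOR of the random bits to output one bit with mean $p_{k+c}$.
   - (c) Party $i$ finds the word with this tag in $\mathcal L(x_i,R+1)$.
3. *Output.* Each party outputs $\frac1{\alpha K}H^{-1}\sum_\omega y(\omega)$, summing over its $nK$ decoded words.

A party whose list exceeds the bound of Lemma 3.1 treats it as empty. Any undefined probability or decoded word is silently set to zero.

**Theorem 4.1.** *Let $n\ge2$, $\sigma\ge1$ and $\Delta=\max_{i,j}\|g_i-g_j\|$. For all inputs of norm at most $M$, Protocol 1 has the following properties.*

1. *(Accuracy.) The $n$ outputs are jointly $\delta$-close to $(Y,\dots,Y)$ with $Y\sim\mathcal N(\sum_ig_i,\sigma^2I_b)$.*
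2. *(Privacy.) Replace an honest party's input $g_i$ by an input $g_i'$ with $\|g_i'-g_i\|\le1$. The two laws of the adversary's view, taken together with all outputs, form a pair that is $\preceq_\delta\mathsf G_{(1+\eta)/\sigma}$.*
3. *(Cost.) The expected communication is $O\big(n^8\lambda^{11}(1+\Delta^2/\sigma^2)\big)$. Each party performs $(nbM\sigma/\delta)^{O(1)}$ operations.*

*Proof.* We always have $\sigma\le\widehat\Delta\le2M+\sigma$. Hence $K$ and $1/\alpha$ are at most $(nM\sigma\lambda)^{O(1)}$, and a sum of $nK$ tiny errors is tiny. Also $\alpha\widehat\Delta\le d$, so $\alpha\le d/\sigma\le d$.

*The first step.* Fix the $n+1$ vectors $g_1,\dots,g_n,g_i'$. For part 1, take $g_i'=g_i$. Under either input, the following hold except with tiny probability:

- $H$ makes all differences among these vectors flat;
- $\Gamma$ preserves the norms of these differences within a factor of $2$;
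- each $z_j$ is within $5\sqrt\lambda\,\sigma/\kappa$ of $\Gamma$ applied to party $j$'s input.

The diameter of the $n+1$ vectors is at most $\min\{\Delta+1,2M\}$, where $\Delta$ may refer to either input. On the event above, this is at most $\widehat\Delta$.

Call an outcome of Step 1 *good* if all differences among $x_1,\dots,x_n$ and $x_i'=\alpha Hg_i'$ are flat and have norm at most $d$. We have shown that the outcome is good except with tiny probability, under both inputs. Condition on a good outcome.

*An ideal second step.* Fix $c$ and $k$. Up to a tiny rounding error, Step 2(b) produces the tag of a word $\omega$ drawn from $\mathcal L(x_{k+c},R)$ in proportion to mass. By Lemma 3.1, at a tiny cost we may instead draw $\omega\sim q^{x_{k+c}}$ and then generate the codebook as $\Phi(\omega)$.

By the last claim of Lemma 3.2, $\omega$ lies in $\mathcal L(x_j,R+1)$ for every $j$, except with tiny probability. Tags are distinct on these lists, so all parties decode $\omega$.

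At least one party is honest. So each shift $c$ and each XOR of random bits is uniform and independent of the adversary's coins. The GMW messages can be simulated from the tags and the corrupt parties' circuit inputs, and the latter are computed from their own inputs, their coins and public values.

It follows that, up to tiny error, the rest of the view and all outputs are a randomized function of a sample from $P^{\otimes K}$, where $P$ is the shifted mixture. Under the other input they are the *same* function of a sample from $P'^{\otimes K}$.

*Accuracy.* In a sample from $P^{\otimes K}$, every centre is used exactly $K$ times, whatever the shifts are. So

$$\sum_\omega y(\omega)\sim\mathcal N\Big(\alpha KH\sum_jg_j,\ nKI_b\Big).$$

Since $nK/(\alpha K)^2=\sigma^2$, the output has the required law.

*Privacy.* We have $\|x_i'-x_i\|\le\alpha\le d$, so Lemma 3.3 applies. Condition $P$ and $P'$ on its event $E$. This moves both distributions by a tiny amount, and multiplies their ratio by $P(E)/P'(E)=1\pm\text{tiny}$. Since $1/\alpha$ is polynomially bounded, the conditioned pair satisfies the hypotheses of Lemma 3.4 with

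$$\beta=3\lambda^2\alpha\le\kappa,\qquad\chi=(1+4\kappa)\frac{\alpha}{\sqrt n}=\frac{1+4\kappa}{\sigma\sqrt K}.$$

Up to tiny error, the second step is therefore dominated by $\mathsf G_\mu$, where

$$\mu^2\le\frac{(1+5\kappa)(1+4\kappa)^2}{\sigma^2}+\frac{18\lambda^5d^2}{\kappa\sigma^2}\le\frac{1+15\kappa}{\sigma^2}.$$

Step 1 is dominated by $\mathsf G_{2\kappa/\sigma}$ whenever $\|\Gamma(g_i'-g_i)\|\le2$. Composition proves part 2, because $1+15\kappa+4\kappa^2\le(1+\eta)^2$.

*Cost.* Step 1 sends $O(n^2\lambda^2)$ bits. Each word needs $O(\lambda)$ evaluations of a circuit of size $O(n\lambda)$, which cost $O(n^3\lambda^2)$ in total. There are $nK=O(n^5\lambda^8\widehat\Delta^2/\sigma^2)$ words. The events of the first step and the cap on $\widehat\Delta$ give $\mathbb E\widehat\Delta^2=O(\Delta^2+\lambda\sigma^2)$. This proves the communication bound. The local work is $e^{O(\lambda)}$ by Lemma 3.1. ∎

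### 4.2 Privacy and Communication of $n$-Party Training

At each iteration, party $i$ includes each of its own records independently with probability $\gamma$. It computes the sum $g_i$ of their clipped gradients at its current model. The parties run Protocol 1 on a fresh part of the public string, with $M=N$ and error $\delta'=\delta/(TN^2)$. Each party then updates its model with its output. Now $\lambda=O(\log(nbNT\sigma/\delta))$.

We say that the data are *split at random* if an arbitrary collection of $N$ records is divided uniformly at random into $n$ equal parts. This includes the case where the parties hold equally many i.i.d. records from one unknown distribution.

**Theorem 4.2.** *Fix $\eta\in(0,1]$. For every loss, $n\ge2$, $\sigma\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, the training protocol uses $(nbNT\sigma/\delta)^{O(1)}$ operations besides the gradient evaluations, and has the following properties.*

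1. *For every dataset and every split, the parties' sequences of models are jointly $\delta$-close to $n$ copies of the curator's sequence.*
2. *For all adjacent datasets that differ at an honest party, the pair of views, with the null-record dataset first, is $\preceq_\delta\mathsf S\big(\gamma,\sigma/(1+\eta),T\big)$.*
3. *Let $\Delta_t$ be the value of $\Delta$ at iteration $t$. The expected communication is $O\big(n^8\lambda^{11}\sum_t(1+\mathbb E\Delta_t^2/\sigma^2)\big)$. If the data are split at random, it is*
$$O\Big(n^9\lambda^{11}\Big(T+\frac{T\gamma N}{\sigma^2}\Big)\Big).$$

*Proof.* Couple the protocol and the curator so that they use the same inclusion coins. By Theorem 4.1, their runs can be made to agree except with probability $T\delta'\le\delta$. This proves part 1.

For part 2, condition on the view and all outputs before iteration $t$. Condition also on the current inclusion coins of all records other than the one that differs. Let $Q$ and $Q'$ be the laws of this iteration's view and outputs without and with that record's gradient.

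The two datasets give the pair $(Q,(1-\gamma)Q+\gamma Q')$. The map provided by Theorem 4.1 for $(Q,Q')$ shows that this pair is $\preceq_{\delta'}\mathsf S(\gamma,\sigma/(1+\eta),1)$. The coins on which we conditioned have the same law under both datasets, so we may average over them. Composition over $t$ proves part 2.

The first bound of part 3 follows from Theorem 4.1. For the second, consider the curator's run. Its models and batches depend only on the pooled records, so they are independent of the split. Condition on them. Let $a_r$ be the clipped gradient of record $r$ at iteration $t$, or zero if $r$ is not included.

For $i\ne j$ we have $g_i-g_j=\sum_rs_ra_r$, where $s_r$ is $1$ on party $i$'s records, $-1$ on party $j$'s, and $0$ otherwise. Here $\mathbb Es_r^2=2/n$. Since $\sum_rs_r=0$, we also have $\mathbb Es_rs_{r'}=-2/(n(N-1))$ for $r\ne r'$. Hence

$$\mathbb E\|g_i-g_j\|^2=\frac{2}{n(N-1)}\Big(N\sum_r\|a_r\|^2-\Big\|\sum_ra_r\Big\|^2\Big)\le\frac4n\sum_r\|a_r\|^2 .$$

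Summing over pairs of parties gives $\mathbb E\Delta_t^2\le2n\gamma N$ in the curator's run. Since $\Delta_t\le N$ always, the expectation in the protocol is larger by at most $T\delta'N^2\le1$. ∎

**Remark 4.3.** To match the curator's privacy guarantee, it suffices to multiply the variance by $(1+\eta)^2$. Local noise against the same coalitions multiplies it by $n$. Similarity of the parties' data affects only the communication: if their gradients disagree, Step 1 detects this privately and increases $K$.

## 5 Optimality of the Communication

For $\gamma=1$ and $\mu=\sqrt T/\sigma$, the random-split bound of Theorem 4.2 is $\widetilde O(T+\mu^2N)$. We show that the second term is needed already for estimating a sum. The lower bound asks only that the *output* be private, and it allows any amount of local computation. As usual, the bits a party receives, including OT outputs, are prefix-free given its input, its coins and the public string.

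**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ parties hold $N/n$ records each from $\{\pm1/\sqrt b\}^b$, where*

$$C\mu^2N\le b\le\mu^2N^2/C,\qquad\delta\le1/(CN).$$

*Suppose that party 1 outputs an estimate of the sum of all records, and that:*

- *on every dataset, the estimate is $\delta$-close to the output of a mechanism $\mathcal M$ whose outputs on adjacent datasets are $\preceq_0\mathsf G_\mu$;*
- *for i.i.d. records from any product distribution, its mean squared error is at most $2b/\mu^2$, which is twice that of the curator's Gaussian mechanism.*

*Then for some product distribution, party 1 receives at least $\mu^2N/120$ bits in expectation.*

*Proof.* Rescale the records to $r_1,\dots,r_N\in\{\pm1\}^b$, with average $\bar r$. Rescale the output to an estimate $\hat r$ of $\bar r$, and project it onto $[-1,1]^b$. Do the same for $\mathcal M$. Then $\|\hat r-\bar r\|_{L^2}\le\sqrt2\,b/(\mu N)$.

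Draw $p\in[-1,1]^b$ with independent coordinates satisfying $(1+p_j)/2\sim\mathrm{Beta}(50,50)$. Draw the records i.i.d. from the product distribution with mean $p$. Let $B$ be the expected number of bits that party 1 receives, and let $e=\hat r-p$. For large $C$,

$$\|e\|_{L^2}\le\frac{\sqrt2\,b}{\mu N}+\sqrt{\frac bN}\le\frac{1.5\,b}{\mu N}.$$

*Total correlation.* We have $\mathbb E[p\mid r_1,\dots,r_N]=N\bar r/(N+100)$ and $N\,\mathbb E\|\bar r-p\|^2=100b/101$. Given the records, $\hat r$ is independent of $p$. Therefore

$$\sum_k\mathbb E\langle e,r_k-p\rangle=\frac{100}{101}\,b+\frac{100N}{N+100}\,\mathbb E\langle\hat r-\bar r,\bar r\rangle\ge0.98\,b.\tag{4}$$

The last step uses $\|\bar r\|\le\sqrt b$ and $\|\hat r-\bar r\|_{L^2}\le\sqrt{2b/C}$.

*Correlation and information.* Let $S$ be a sum of $s$ of the vectors $r_k-p$. By Hoeffding's lemma, $\mathbb E[e^{\langle u,S\rangle}\mid p]\le e^{s\|u\|^2/2}$ for all $u$. For any random variable $V$, the Donsker–Varadhan inequality then gives $\mathbb E\|\mathbb E[S\mid V,p]\|^2\le2s\,I(S;V\mid p)$. So for every function $F$ of $(V,p)$,

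$$\mathbb E\langle F,S\rangle\le\|F\|_{L^2}\sqrt{2s\,I(S;V\mid p)}.\tag{5}$$

*Party 1's records.* Replacing $r_k$ by the null record changes the output of $\mathcal M$ by at most $\mu^2/2$ in KL divergence. The records are independent given $p$, so $I(r_k;\mathcal M\mid p)\le\mu^2/2$. Apply (5) with $F=\mathcal M-p$.

We now pass from $\mathcal M$ to $\hat r$. Squared errors and the absolute values of the inner products are at most $4b$, so

$$\mathbb E\langle e,r_k-p\rangle\le\mu\big(\|e\|_{L^2}+2\sqrt{b\delta}\big)+8b\delta .$$

Party 1 has at most $N/2$ records. For large $C$, their contribution to (4) is at most $0.75b+N\mu\sqrt{b\delta}+4Nb\delta\le0.78b$.

*The other records.* Given $p$, these are independent of party 1's input, its coins and the public string. Their mutual information with its view, given $p$, is therefore at most $B$. By (5), they contribute at most $\|e\|_{L^2}\sqrt{2NB}$ to (4). Thus

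$$0.2\,b\le\frac{1.5\,b}{\mu N}\sqrt{2NB},$$

which gives $B\ge\mu^2N/120$. Some fixed $p$ attains this average. ∎

**Corollary 5.2.** *Fix $n\ge2$. Let $\gamma=1$, $1\le\sigma^2\le N$ and $\mu=\sqrt T/\sigma$, and let $b$ and $\delta$ be as in Theorem 5.1. Consider protocols that, on every dataset, give the parties a model $\delta$-close to the curator's. On evenly split i.i.d. records, their optimal expected communication, in the worst case over losses and distributions, is $\mu^2N$ up to a factor polylogarithmic in $NT/\delta$. The upper bound comes with the privacy guarantee of Theorem 4.2.*

*Proof.* Since $\sigma^2\le N$, we have $T\le\mu^2N$. Theorem 4.2 then gives the upper bound.

For the lower bound, take the linear loss whose gradient is the record itself. The final model determines $\frac1T\sum_tY_t$, which is the sum of the records plus $\mathcal N(0,\mu^{-2}I_b)$. After the rescaling and projection used above, the protocol's mean squared error is at most $b^2/(\mu N)^2+4b\delta\le2b^2/(\mu N)^2$. So Theorem 5.1 applies. ∎

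## 6 Conclusion

Semi-honest parties with OT and public randomness can reproduce a curator's run of DP-SGD, with almost its privacy, while paying only polylogarithmically for the size of the model. The main cost is the disagreement between their gradients in units of the noise. For full-batch training on i.i.d. data, in the range of Corollary 5.2, about $\mu^2$ bits per record are necessary and sufficient.

It remains open whether the additive term $T$ can be removed, and whether the running time can be made polylogarithmic in $1/\delta$. A practical version would also need a finite-precision analysis and a much smaller dependence on $n$ and $\lambda$.
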